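# Limits of Filtering for Floating-Point Constraints: Tight Refutation Bounds for Additions and Power-of-Two Scalings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for floating-point constraints alternate filtering with search, and much effort has gone into making their filters more precise. We determine how much can be gained in the worst case, as the precision $p$ grows, on systems with a fixed number of additions, subtractions and multiplications by powers of two. We model a run of a solver as a resolution refutation. Any correct inference on one constraint costs one step, and so does any conflict in a linear relaxation assembled constraint by constraint. Clauses may mention multi-intervals, residues modulo a fixed number, and local signals of adder circuits. For each $d\ge1$, in formats with $e_{\max}\ge p$, we construct an unsatisfiable system of constant size with $d$ scale factors whose refutations all have size $2^{\Omega(p^{d/(d+1)})}$. Conversely, when the exponent range is polynomial in $p$, every unsatisfiable system of this kind over the finite floats has a refutation of size $2^{O(p^{d/(d+1)})}$ that mentions only intervals and single bits. Within this model, therefore, better filters can change only the constant in the exponent, although the systems themselves are decidable in polynomial time.

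**Key words:** software verification; floating-point numbers; constraint solving; proof complexity

## 1. Introduction

To show that a path of a numerical program is infeasible, a verification tool must prove that a system of floating-point constraints has no solution. Constraint solvers do this by alternating search with *filtering*, the removal of values that cannot take part in a solution of some constraint.

The filters for IEEE 754 arithmetic have improved steadily. Marre and Michel (2010) used the spacing of the floats to bound the operands of an addition. Bagnara et al. (2013) corrected their algorithm and extended it to subnormals, multiplication and division, under the name of *filtering by maximum ULP*. Optimal interval filters are now known for addition (Andrlon et al. 2019, Gallois-Wong et al. 2020) and for multiplication of normal numbers (Andrlon 2023).

Bagnara et al. (2013) suggest three ways of going further. Intervals can be replaced by multi-intervals. Filters can be coupled with dynamic linear relaxations, such as those of Belaid et al. (2012). Finally, bitwise encodings can bring the filters into procedures that learn clauses, such as those of CBMC (Clarke et al. 2004) and CDFL (D'Silva et al. 2012). Two questions arise:

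1. If these improvements are combined with perfect filters, does the cost of solving become polynomial in the precision, at least for short programs with linear operations only?
2. If not, what is the best that they can achieve?

### 1.1. A Small Example

Consider the following C fragment, where `u` and `v` are double precision numbers in $(2^{52},\,2^{52}+2^{44}]$.

```c
double x = u - 0x1p52;
double s = v - 0x1p52;
if (1.0 + (x + 128.0 * x) == (s + s) + s)
  fail();
```

The floats near $2^{52}$ are so far apart that `x` and `s` are integers, and all seven operations are exact. The call to `fail` is dead code because $129$ is a multiple of $3$. Yet no single operation exhibits the contradiction, and the equation has real solutions. Now let the precision $p$ grow, and replace $128$ by $2^a$ for a suitable odd $a$ of order $\sqrt p$. We will see that the techniques listed above, as modeled in Section 3 and without residues modulo $3$, then need $2^{\Omega(\sqrt p)}$ steps.

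### 1.2. Contribution and Plan of the Paper

We consider systems of additions, subtractions and multiplications by powers of two over the finite floats. The contributions of the paper are:

1. a proof system that charges one step for any correct inference on one constraint, and that includes multi-intervals, linear relaxations, residues modulo a fixed number, local adder signals and clause learning;
2. for each $d\ge1$ and formats with $e_{\max}\ge p$, a system of constant size with $d$ scale factors that needs $2^{\Omega(p^{d/(d+1)})}$ steps in this proof system (Theorem 1);
3. a matching upper bound for all systems of fixed size, when the exponent range is polynomial in $p$ (Theorem 2).

The bounds are unconditional. They are asymptotic, and we make no numerical claim about a particular format.

Section 2 introduces the notation and Section 3 defines the proof system. Section 4 presents the two bounds. Section 5 discusses related work and the limits of the model, and Section 6 concludes. The more technical proofs are in the Appendix.

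## 2. Preliminaries

### 2.1. IEEE 754

A binary format is given by a precision $p\ge2$ and exponent bounds $e_{\min}\le0\le e_{\max}$. We put $E=e_{\max}-e_{\min}+1$. The set of finite floats, with subnormals included and the two zeros identified, is denoted by $\mathbb F$. The exponent $e_x$ of a subnormal or of zero is $e_{\min}$, and $\operatorname{ulp}(x)=2^{e_x+1-p}$.

The operations $\oplus$, $\ominus$ and $\otimes$ round to nearest with ties to even. The reals that round to $z$ form an interval, each end of which is at distance $\operatorname{ulp}(z)/2$ or $\operatorname{ulp}(z)/4$ from $z$. These distances, and whether the ends are included, depend only on the sign of $z$, its exponent and the position of its lowest nonzero bit.

### 2.2. Notation

For $j\in\mathbb Z$, the bit of $x$ in *column* $j$ is $\lfloor |x|/2^j\rfloor \bmod 2$.

**Definition 1.** A *linear system of size $k$* has at most $k$ variables and at most $k$ constraints, each of the form
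$$z=x\oplus y,\qquad z=x\ominus y\qquad\text{or}\qquad z=x\otimes2^a .$$
Each variable occurs in some constraint and has an interval of $\mathbb F$ as its domain. A constraint of the last form is a *scaling*, and $2^a\in\mathbb F$ is its *scale factor*.

Constants are variables with a one-element domain. When we count scale factors, we count distinct values.

## 3. Background on Filtering, Search and Learning

A solver that reports unsatisfiability has implicitly built a proof. In this section we specify what such a proof can mention and which steps it can take. Two integers $r,\Lambda\ge1$ are fixed throughout.

### 3.1. Atoms

We first describe the information carried by one wire of an adder.

**Definition 2.** The *words* of an addition or subtraction are its variables and $0$. The words of a scaling are its operand and $0$. The words of a variable are the variable itself and $0$. The *view* of a set of words at column $j$ consists of:

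1. their bits in the *window* of columns $j,\dots,j+r-1$;
2. for each two words, the nearest column above the window where their bits are equal, the nearest one where they differ, and the two corresponding columns below the window, together with the bits of the two words in these four columns.

A column that does not exist is recorded as missing.

**Definition 3.** There are three kinds of *atoms*.

1. A *range atom* of a variable $x$ says that $x$ lies in a given union of closed intervals.
2. A *residue atom* of $x$ says that $x$ is an integer whose residue modulo $\Lambda$ lies in a given set.
3. A *local atom* of a variable or constraint is a predicate on its words with the following property. For each choice of their signs and exponents, there is a column at which the view determines the predicate. For a constraint, this is required only when the operation is exact, that is, when $z=x\pm y$ holds over the reals or when $2^ax\in\mathbb F$.

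The bits of an exponent or of a shifted significand are local atoms. So are carries, which are decided by the nearest lower column where the summands agree. The same holds for borrows, generate and propagate signals of any length, sticky bits, and the bits of a count of leading or trailing zeros.

### 3.2. Refutations

A *literal* is an atom or its negation, and a *clause* is a disjunction of literals.

**Definition 4.** Clauses of the following two kinds are *axioms*.

1. A *filter clause* of a constraint $C$ contains only atoms of $C$ and of its variables, and is true in every solution of $C$ within the domains.
2. A *relaxation clause* contains only range atoms and has the following property. Restrict the domain of each variable to the values that falsify all literals on that variable. Then there is no assignment of reals to the variables that lies, for every constraint $C$, in the convex hull of the solutions of $C$ within the restricted domains.

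**Definition 5.** A *refutation* is a sequence of clauses that ends with the empty clause. Each clause is an axiom, a superset of an earlier clause, or the resolvent of two earlier clauses. The *size* of a refutation is the number of its clauses plus the number of distinct interval endpoints in its range atoms.

Every step of a correct filter for one constraint is a filter clause, however expensive it is to compute. This covers filtering by maximum ULP, optimal projections and their multi-interval versions. Every linear relaxation of a constraint contains the convex hull of its solutions, so a bound obtained by linear programming from such relaxations is a relaxation clause. Backtracking and conflict analysis combine these steps by resolution (see Ohrimenko et al. 2009). A lower bound on size thus applies to every solver confined to these inferences, whatever its labeling and restart strategies.

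## 4. The Cost of Refuting Linear Systems

We first explain the idea on the example of Section 1.1. We then construct the hard systems and prove the two bounds.

### 4.1. Motivating Example

Consider $1+(2^a+1)x=3s$ with $a$ odd, and write the columns in rows of length $a$. Dividing the left-hand side by $3$ passes a remainder from each column to its neighbor in the same row. Each bit of $x$ occurs in two consecutive rows, with weights that cancel modulo $3$. The equation therefore describes a flow modulo $3$ on a grid. The flow is conserved everywhere, except that the constant $1$ contributes a unit that has nowhere to go.

If one bit of $2^ax$ is allowed to be wrong, this unit can be absorbed, and the wrong bit can be placed anywhere. To locate it, a proof must at some point keep track of a cut through the grid. For $a\approx\sqrt p$, a balanced cut has $\Omega(\sqrt p)$ edges. Each further scale factor adds a dimension to the grid.

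### 4.2. The Hard Systems

Fix $d\ge1$. Choose $g\ge1$ such that $\ell=2^g+1$ is coprime with $\Lambda$. This is possible because the Fermat numbers are pairwise coprime, and we take $g=1$ if $3\nmid\Lambda$. Replacing $\Lambda$ by a multiple only adds atoms, so we may assume $\Lambda\equiv1\pmod\ell$.

Let $b\ge r$ be a multiple of $2g$ with $2^b\ge2^{3g+1}\Lambda\ell$, and put $B=2d(\ell+1)b$. All these numbers are independent of $p$. From now on $p$ is sufficiently large and $e_{\max}\ge p$. Let $m$ be the largest integer with $4B(16m+3)^{d+1}\le p$, and put
$$n=16m,\qquad \nu=n+3,\qquad a_i=B\nu^i+B/2+g\quad(1\le i\le d).$$
Then $m=\Theta(p^{1/(d+1)})$ and $a_i=o(p)$. Since $a_i\equiv g\pmod{2g}$, the number $\ell$ divides $2^{a_i}+1$.

**Definition 6.** The system $\Sigma$ has the constants $c=2^{p-1}$ and $t_0=1$, and the constraints
$$x_i=u_i\ominus c,\quad y_i=x_i\otimes2^{a_i},\quad z_i=x_i\oplus y_i,\quad t_i=t_{i-1}\oplus z_i\qquad(1\le i\le d),$$
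$$s_0=u_0\ominus c,\qquad s_j=s_{j-1}\oplus s_{j-1}\quad(1\le j\le g),\qquad t_d=s_g\oplus s_0 .$$
The variables $u_0,\dots,u_d$ range over $[c+1,\,c+2^{\lfloor7p/8\rfloor}]$. The remaining variables range over $[1,2^p]$.

The system has $k=5d+g+4$ variables and $4d+g+2$ constraints, and it involves only normal numbers. The $u_i$ are integers, so every exact result is an integer below $2^p$ and no rounding occurs. A solution would thus satisfy
$$1+\sum_{i=1}^d(2^{a_i}+1)x_i=\ell s_0,$$
which is impossible modulo $\ell$. Hence $\Sigma$ is unsatisfiable.

### 4.3. Critical Assignments

We now construct assignments that violate only one scaling, and only in one place.

*Block* $J$ consists of the columns $BJ,\dots,BJ+B-1$. It is cut into $2d(\ell+1)$ *slots* of $b$ columns. In the lower half of each block, each $x_i$ is given $\ell+1$ consecutive slots: one *digit slot*, followed by $\ell$ *marker slots*. Multiplication by $2^{a_i}$ moves such a slot up by $\nu^i$ blocks and into the upper half, and multiplies its content by $2^g$. The slots so obtained belong to $y_i$. No two of the variables $x_i,y_i$ share a slot.

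The points of the grid $\{0,\dots,n-1\}^{d+1}$ are called *sites*. The origin is $o$, the unit vectors are $\mathbf e_0,\dots,\mathbf e_d$, and a *row* is a line in direction $\mathbf e_0$. We identify the site $v$ with the block $\nu^d+2+\sum_iv_i\nu^i$. Different rows are then separated by at least three blocks that are not sites. Put
$$N=\nu^{d+1}+\nu^d+2,\qquad P=B(N+\nu^d+2)\le p/2 .$$
The blocks $\nu^d+1,\dots,N$ form the *core*. It contains all the sites, and its first and last blocks are not sites.

A *flow* $f$ assigns an element of $\mathbb Z_\ell=\{0,\dots,\ell-1\}$ to each grid edge $(v,v+\mathbf e_i)$. It is taken to be zero on pairs that are not edges. Its divergence is
$$\operatorname{div}f(v)=\sum_{i=0}^d\bigl(f(v-\mathbf e_i,v)-f(v,v+\mathbf e_i)\bigr)\in\mathbb Z_\ell .$$
On a connected graph, every function with zero sum is the divergence of a flow. We write $\mathbf1_v$ for the indicator function of $v$.

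**Definition 7.** Fix an integer $1\le H\le2^{\lfloor p/4\rfloor}$. Let $h$ be a site with $h_1\ge1$, and let $f$ be a flow with $\operatorname{div}f=\mathbf1_o-\mathbf1_h$. The *critical assignment* $\alpha(f,h)$, with *defect* $h$, is defined as follows.

1. The value of $x_i$ is $H2^P$ plus a number below $2^P$. That number has $1$ in each marker slot of $x_i$ in blocks $1,\dots,N$. It has $\Lambda f(v,v+\mathbf e_i)$ in the digit slot of $x_i$ at each site $v$, and zeros elsewhere.
2. We take $y_i=2^{a_i}x_i$, with one exception: the digit slot of $y_1$ at $h$ holds $2^g\Lambda\delta$, where $\delta=(f(h-\mathbf e_1,h)+1)\bmod\ell$.
3. We take $u_i=c+x_i$, $z_i=x_i+y_i$ and $t_i=t_{i-1}+z_i$ for $i\ge1$. Finally, $s_j=2^jt_d/\ell$ and $u_0=c+s_0$.

**Lemma 1.** *Critical assignments have the following properties.*

1. *They assign integers within the domains, and satisfy exactly all constraints except the scaling of $x_1$.*
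2. *Each nonconstant variable $x$ takes its values in*
$$I_x=\gamma_xH2^P+[0,2^P),$$
*translated by $c$ in the case of the $u_i$. Here $\gamma_x\ge1$ is an integer independent of $H$. All integers in $I_x$ belong to the domain of $x$.*
3. *The residue of each variable modulo $\Lambda$ is the same in all of them.*

*Proof.* Given in the Appendix.

A *patch* is a set $Q$ of at most four consecutive sites of a row, possibly empty. A *pattern* on $Q$ assigns elements of $\mathbb Z_\ell$ to the edges incident with $Q$. It is *valid* if its divergence agrees with $\mathbf1_o$ on $Q$.

The pattern *shown* on $Q$ by $\alpha(f,h)$ is the restriction of $f$, with $1$ added on the edge $(h-\mathbf e_1,h)$ if $h\in Q$. Only one end of that edge is in $Q$, so the pattern shown is always valid.

**Lemma 2.** *Each local atom has a patch such that the value of the atom at a critical assignment depends only on the pattern shown on that patch.*

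*Proof.* Given in the Appendix.

We fix one such patch for each local atom. A literal is *live* if its atom is local, its patch is nonempty, and it is true in some critical assignment.

Suppose that no endpoint of the range atoms under consideration lies in any $I_x$. Then, by Lemmas 1 and 2, every literal that is not live is constant on the critical assignments. The next lemma shows that even a perfect filter can reject a critical assignment only by looking at its defect.

**Lemma 3.** *Let $A$ be an axiom with no endpoint in any $I_x$. Suppose that $\alpha(f,h)$ falsifies $A$ and that $h+\mathbf e_1$ is a site. Then $A$ contains a live literal whose patch contains $h$ or $h+\mathbf e_1$.*

*Proof.* Put $\alpha=\alpha(f,h)$, and suppose first that $A$ is a relaxation clause. Its literals are false throughout the intervals $I_x$, so the restricted domains contain all integers of these intervals.

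Take the $x_i$ from $\alpha$ and compute the other variables by exact real arithmetic, with $y_i=2^{a_i}x_i$ and $s_j=2^jt_d/\ell$. Call the resulting point $\xi$. On each constraint that involves no $s_j$, the point $\xi$ is a solution within the restricted domains. On each other constraint it is a convex combination of two solutions, namely
$$s_j=2^j\sigma,\qquad u_0=c+\sigma,\qquad t_d=\ell\sigma$$
for $\sigma=\lfloor\xi(t_d)/\ell\rfloor$ and $\sigma=\lceil\xi(t_d)/\ell\rceil$. These values lie in the intervals $I_x$, because the part of $\xi(t_d)$ below column $P$ is less than $2^{P-B}$ and the rest is a multiple of $\ell2^P$. This contradicts Definition 4.

Hence $A$ is a filter clause and, by Lemma 1, it belongs to the scaling of $x_1$. Subtract $1$ from $f$ on the edge $(h,h+\mathbf e_1)$ to obtain $f'$, and put $\alpha'=\alpha(f',h+\mathbf e_1)$. By Definition 7,
$$\alpha'(y_1)=2^{a_1}\alpha(x_1).$$
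So $A$ is true at the pair $(\alpha(x_1),\alpha'(y_1))$. Each of its literals depends on $x_1$ alone or on $y_1$ alone. Therefore some literal on $y_1$ is false at $\alpha$ and true at $\alpha'$. This literal is not constant, so it is live. The two assignments show different patterns on its patch, which must then contain $h$ or $h+\mathbf e_1$. ∎

### 4.4. Lower Bound

Divide the grid into $m^{d+1}$ *cells* $16\kappa+\{0,\dots,15\}^{d+1}$, indexed by $\kappa\in\{0,\dots,m-1\}^{d+1}$. Distances between cells are measured in the maximum norm. Two cells are *adjacent* if their indices differ by a unit vector. The cell of a nonempty patch is the cell of its first site. A cell is *active* for a clause if it is the cell of the patch of one of its live literals.

We choose a random family $\mathcal R$ of critical assignments in three steps.

1. Give each cell an independent uniform *type* $\tau\in\{1,2,3\}$. Its *hub* is the site $16\kappa+4\tau(1,\dots,1)$.
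2. Join the hubs of each two adjacent cells by a shortest path. Such a path stays in the two cells.
3. Let $h_0$ be the hub of the cell containing $o$. Choose $f_0$ uniformly among the flows with divergence $\mathbf1_o-\mathbf1_{h_0}$.

The family $\mathcal R$ consists of all $\alpha(f,h)$ such that $h$ is a hub and $f=f_0$ outside the paths. Adding a unit of flow along a path, in the appropriate direction, moves the defect from one end of the path to the other. In particular, every hub is the defect of some member of $\mathcal R$.

**Lemma 4.** *Let $\pi=3^{-5^{d+1}}\ell^{-8(d+1)}$. If a clause has at least $w$ active cells, then the probability that some member of $\mathcal R$ falsifies it is at most $(1-\pi)^{w/5^{d+1}}$.*

*Proof.* Given in the Appendix.

**Theorem 1.** *Fix $d,r,\Lambda\ge1$. In formats with $e_{\max}\ge p$ and $p$ sufficiently large, $\Sigma$ is an unsatisfiable linear system with $d$ scale factors, whose size $k$ is independent of $p$. Every refutation of $\Sigma$ has size*
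$$2^{\Omega(p^{d/(d+1)})},$$
*where the implied constant depends only on $d$, $r$ and $\Lambda$. Every refutation without local atoms has size at least $2^{\lfloor p/4\rfloor}/k$.*

*Proof.* Let $\Pi$ be a refutation of size $S<2^{\lfloor p/4\rfloor}/k$. For a given $x$, the intervals $I_x$ that correspond to different values of $H$ are disjoint. Each endpoint in $\Pi$ therefore rules out at most $k$ values of $H$. Fix a value for which no endpoint lies in any $I_x$.

If $\Pi$ has no local atoms, then by Lemma 3 a critical assignment whose defect is a hub satisfies all its axioms. It then satisfies the empty clause, which is absurd. This proves the last claim.

For the main claim, put
$$w=\frac{m^d}{10(d+1)5^{d+1}},$$
and suppose also that $S(1-\pi)^{w/5^{d+1}}<1$. By Lemma 4 we can fix $\mathcal R$ so that every clause of $\Pi$ falsified by a member of $\mathcal R$ has fewer than $w$ active cells.

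For a clause $A$, let $D(A)$ be the set of cells whose hub is the defect of a member of $\mathcal R$ that falsifies $A$. We have three facts:

- For the empty clause, $D(A)$ contains all $m^{d+1}$ cells.
- For a derived clause, $D(A)$ is contained in the union of the sets of its premises.
- For an axiom, $|D(A)|<m^{d+1}/3$. Indeed, a hub $h$ and the site $h+\mathbf e_1$ lie in the same cell. By Lemma 3, each cell of $D(A)$ is then within distance $1$ of an active cell, so $|D(A)|<3^{d+1}w$.

The first clause $A$ of $\Pi$ with $|D(A)|\ge m^{d+1}/3$ therefore also satisfies $|D(A)|<2m^{d+1}/3$. We count in two ways the *boundary* of $D(A)$, that is, the pairs of adjacent cells $\kappa\in D(A)$ and $\kappa'\notin D(A)$.

Join each cell of $D(A)$ to each cell outside it by correcting the coordinates in order. This gives at least $\frac29m^{2d+2}$ routes, each of which crosses the boundary. A given pair of adjacent cells lies on at most $m^{d+2}$ routes. So the boundary has at least $\frac29m^d$ elements.

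On the other hand, let $\kappa\in D(A)$ be at distance more than $2$ from every active cell, and let $\kappa'$ be adjacent to it. The path between their hubs meets no patch of a live literal of $A$. Moving the defect along this path thus leaves $A$ false, so $\kappa'\in D(A)$. The boundary therefore has at most $2(d+1)5^{d+1}w=m^d/5$ elements, a contradiction.

We conclude that every refutation has size at least
$$\min\Bigl\{2^{\lfloor p/4\rfloor}/k,\ (1-\pi)^{-w/5^{d+1}}\Bigr\}=2^{\Omega(m^d)},$$
and $m^d=\Theta(p^{d/(d+1)})$. ∎

The proof involves only exact operations, so it holds for every rounding mode.

### 4.5. Upper Bound

We now consider an arbitrary linear system of size $k$, in which rounding and underflow may occur.

A *piece* is a set of floats with given sign, exponent and leading significand bits. A piece is an interval, and every domain is a union of $O(E+p)$ pieces. For each variable in turn, we ask in which piece it lies. We then ask for its remaining bits from the lowest upward, stopping at the first $1$. This is a decision tree with $(Ep)^{O(k)}$ nodes.

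A leaf at which every variable has been placed in a piece is a *case*. Every other leaf falsifies a filter clause, which says that some variable lies in one of the pieces of its domain. A case fixes the sign and exponent of each variable, and either its lowest nonzero bit or the fact that it is zero. It leaves at most $p$ consecutive bits of each variable *free*.

**Lemma 5.** *Within a case, each constraint is equivalent to a conjunction of conditions on the free bits of its variables, with the following property. The columns of two bits in the same condition differ by some $t$ with $|t|\le3$ or, for a scaling by $2^a$, by $t\pm a$ with $|t|\le 3$.*

*Proof.* Given in the Appendix.

**Theorem 2.** *Every unsatisfiable linear system of size $k$ with $d\ge0$ scale factors has a refutation of size*
$$(Ep)^{O(k)}\,2^{O(kp^{d/(d+1)})},$$
*where the implied constants are absolute. The refutation uses no relaxation clauses, and its only atoms are intervals and single bits.*

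*Proof.* Let the scale factors be $2^{a_1},\dots,2^{a_d}$, and put $a_0=1$. Take a prime $M$ with $p<M\le2p$, and let $T=\lfloor(M-1)^{1/(d+1)}\rfloor$. Write $\|j\|$ for the distance from $j$ to the nearest multiple of $M$. Dirichlet's theorem on simultaneous approximation gives an integer $1\le\mu\le T^{d+1}<M$ such that
$$\|\mu a_i\|\le M/T\le4p^{d/(d+1)}\qquad(0\le i\le d).$$

Fix a case, and give a free bit in column $j$ the rank $\|\mu j\|$. Since $\mu$ is invertible modulo $M$, each variable has at most two free bits of each rank. By Lemma 5, the ranks within one condition differ by at most $4M/T$. List the free bits by rank as $\beta_1,\dots,\beta_L$, where $L\le kp$. The indices within one condition then differ by at most some integer $\omega=O(kp^{d/(d+1)})$.

We derive the clause that negates the case. If a condition without free bits is false, this clause contains a filter clause and we are done.

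Otherwise, a *state* is a pair $(i,\sigma)$, where $\sigma$ assigns the bits $\beta_j$ with $i-\omega<j\le i$. Call it *dead* if no values of $\beta_{i+1},\dots,\beta_L$ satisfy, together with $\sigma$, all conditions whose last bit comes after $\beta_i$. For each dead state we derive the clause that negates the conjunction of the case and $\sigma$, by downward induction on $i$.

No state with $i=L$ is dead. If $(i,\sigma)$ is dead, each value of $\beta_{i+1}$ either violates a condition whose last bit is $\beta_{i+1}$ or leads to a dead state. In the first event we have a filter clause, and in the second a clause already derived. After adding literals to these two clauses, we resolve them on $\beta_{i+1}$.

The state with $i=0$ is dead because the system is unsatisfiable. We have thus negated the case with $O((L+1)2^\omega)$ clauses. Resolving along the decision tree gives the empty clause. ∎

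The same cases show that the exponential cost comes from the method and not from the problem.

**Proposition 1.** *For fixed $k$, satisfiability of linear systems of size $k$ is decidable in time polynomial in $p$ and $E$.*

*Proof.* Within a case, each variable is an affine function of the integer formed by its free bits. The ends of the rounding interval of a result $z$ are affine in $z$, so each constraint amounts to two linear inequalities. We obtain $(Ep)^{O(k)}$ integer linear programs with at most $k$ unknowns. Integer programs with a fixed number of unknowns are solvable in polynomial time (Lenstra 1983). ∎

### 4.6. Synthesis

Table 1 summarizes the results. The upper bound in its first line comes from enumerating all assignments.

**Table 1.** Worst-case size of a shortest refutation. Here $d$, $r$, $\Lambda$ and a sufficiently large $k$ are fixed, $e_{\max}\ge p$ and $E=p^{O(1)}$.

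| Atoms | Scale factors | Size |
|---|---|---|
| Ranges and residues | $d\ge1$ | $2^{\Theta(p)}$ |
| Intervals and single bits | none | $p^{O(1)}$ |
| Intervals and single bits | $d\ge1$ | $2^{\Theta(p^{d/(d+1)})}$ |
| Ranges, residues and all local atoms | $d\ge1$ | $2^{\Theta(p^{d/(d+1)})}$ |

## 5. Discussion

Most work on floating-point filtering concerns the correctness and precision of a single step (Bagnara et al. 2013, 2019; Andrlon et al. 2019; Gallois-Wong et al. 2020; Andrlon 2023). Recent solvers add relational information and check the resulting relaxations by linear programming (Li et al. 2026). The slow convergence of interval propagation is well known, and Bordeaux et al. (2011) showed that computing its fixpoint is NP-complete for integer linear constraints. The first line of Table 1 is in the same spirit. The other lines concern solvers that also reason on bits.

The closest earlier results concern resolution on arithmetic circuits. Beame and Liew (2017) found polynomial-size proofs of all degree-two identities for several multipliers. Singh et al. (2026) studied the commutativity of a floating-point adder. Liew (2026) proved an exponential lower bound for general resolution on the associativity of multiplication. His formula is a natural identity, whereas ours is built for the purpose. On the other hand, Theorem 1 needs no product of two unknowns, allows arbitrary filters and linear relaxations, and has the optimal exponent. We know of no earlier superpolynomial bound for a fixed number of linear operations that allows both learning and reasoning on bits.

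The combinatorial tools are established ones. Critical assignments encode flows that violate, at one vertex, a formula of the kind studied by Tseitin (1968) and Urquhart (1987), in the modular version of Buss et al. (2001). The use of a random restriction and of a clause of intermediate complexity follows Beame and Pitassi (1996) and Ben-Sasson and Wigderson (2001). Dantchev and Riis (2001) proved tight resolution bounds on planar grids, and our hubs and paths resemble the restrictions of Håstad (2021). The elimination of bits in Theorem 2 is the standard one for formulas of small width (Rish and Dechter 2000). What is new is the embedding of the grid in a constant number of operations, hidden from all the atoms and axioms of Section 3, together with the matching bound for all linear systems.

The restrictions of the model matter. The system $\Sigma$ is chosen after $\Lambda$, and a solver that splits on residues modulo $\ell$ refutes it quickly. For the same reason, Theorem 1 cannot extend to encodings with arbitrary auxiliary variables, which could compute these residues. Nor does it cover algebraic rewriting, or branching on linear forms in several variables as in Lenstra's algorithm.

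## 6. Conclusion

This paper concerns how far filtering by maximum ULP and its proposed extensions can be taken. For a fixed number of additions, subtractions and scalings with $d\ge1$ scale factors, and under the assumptions of Table 1, the worst-case refutation size is $2^{\Theta(p^{d/(d+1)})}$. Checking a few adjacent columns at a time already attains this bound. Perfect filters, multi-intervals, linear relaxations and local adder signals do not lower its exponent by more than a constant factor.

A polynomial bound therefore requires inferences or atoms outside the model, such as linear forms in several variables or residues adapted to the instance. It remains open whether some linear system of fixed size stays hard when the solver may choose its moduli freely.

## Appendix. Technical Proofs

**Proof of Lemma 1.** Every slot content is less than $2^{b-2g-1}$. Slots are not shared, and block $0$ is used only by $t_0$. Hence no carry occurs below column $P$ when the $z_i$ and $t_i$ are formed. In all the variables $x_i,y_i,z_i,t_i$, the top $2g+1$ columns of each slot below $P$ are zero. The part of each of these variables below column $P$ is less than $2^{P-B}$.

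The rest of $t_d$ is $H2^P\sum_i(2^{a_i}+1)$, a multiple of $\ell2^P$. For a slot boundary $0\le T\le P$, call $\lfloor t_d/2^T\rfloor\bmod\ell$ the *remainder at $T$*. Since $2^b\equiv1\pmod\ell$, it is congruent to the sum of the slot contents of $t_d$ between $T$ and $P$.

Markers come in groups of $\ell$ equal values, so they contribute nothing to the sum over a block. Block $0$ thus contributes $1$, and every other block that is not a site contributes $0$. Since $\Lambda\equiv1$ and $2^g\equiv-1$ modulo $\ell$, the site $v$ contributes
$$\sum_{i\ge1}\bigl(f(v,v+\mathbf e_i)-f(v-\mathbf e_i,v)\bigr)-\mathbf1_h(v)=f(v-\mathbf e_0,v)-f(v,v+\mathbf e_0)-\mathbf1_o(v).$$
Summing from the top, we obtain the remainder at the upper boundary of each block below $P$. It is:

- $f(v,v+\mathbf e_0)$ for a site $v$;
- $0$ for the other blocks above $o$;
- $-1$ for the blocks below $o$.

Block $0$ then brings the remainder to $0$. So $\ell$ divides $t_d$ and the $s_j$ are integers.

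The part of $s_j$ below column $P$ is $2^j/\ell<1$ times that of $t_d$. This gives the form of $I_x$ for all variables. Moreover $(\gamma_xH+1)2^P\le2^{3p/4+o(p)}$, so all integers in $I_x$ belong to the domain of $x$. The constraints other than the first scaling hold by construction. This proves parts 1 and 2.

Finally, critical assignments differ in $x_i$ and $y_i$ only through digit slots, which hold multiples of $\Lambda$. Since $\ell$ is invertible modulo $\Lambda$, part 3 follows for all variables. ∎

**Proof of Lemma 2.** Let $0\le T\le P$ be a slot boundary, and write $t_d=2^Tt'+t''$ with $0\le t''<2^{T-2g-1}$. For $0\le j\le g$ and $0\le i\le g+1$ we have $2^{i+j-T}t''<1$, hence
$$\lfloor s_j/2^{T-i}\rfloor=\lfloor2^{i+j}t'/\ell\rfloor. \tag{1}$$

*Contents of the blocks.* Take $i=0$ in (1), with $T$ the lower boundary of a block. The bits of $s_j$ in that block depend only on $t'\bmod\ell2^B$. They are thus determined by the bits of $t_d$ in the block and the remainder at its upper boundary. By the proof of Lemma 1, the bits of all variables in a site $v$ are then determined by the pattern shown on any patch containing $v$. Their bits in all other blocks are the same in all critical assignments, and so are their signs and exponents.

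*Columns that stop a search.* We claim that the following holds for any two words:

- (a) in every critical assignment, each core block has a column where both are zero;
- (b) either the two words coincide on the core in every critical assignment, or, in every critical assignment, each core block has a column where they differ.

On the core, $u_0$ coincides with $s_0$. Every word other than $u_0$ and the $s_j$ coincides there with the sum of a possibly empty set of the variables $x_i,y_i$. Two such sums coincide if the sets are equal. Otherwise they differ at a marker in each core block. All of them vanish in the top $g+1$ columns of every slot.

For the $s_j$, consider the $\ell$ consecutive marker slots of $x_1$ in a core block. The remainders $\rho$ at their upper boundaries run through all of $\mathbb Z_\ell$. By (1) with $i=g+1$, the top $g+1$ columns of such a slot hold, in $s_j$, the number
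$$\lfloor2^{g+1}(2^j\rho\bmod\ell)/\ell\rfloor .$$
For $\rho=0$ this is zero for all $j$, which proves (a). For $\rho=1$ these numbers are nonzero and pairwise distinct, because $2^j<\ell<2^{g+1}$. This proves (b).

*Views.* In critical assignments, additions and subtractions are exact, every $2^{a_i}x_i$ is a float, and signs and exponents are fixed. A local atom is therefore determined by the view at one fixed column, say in block $J$. The window lies in blocks $J$ and $J+1$.

Consider one of the searches for a nearest column in Definition 2. Suppose first that it looks for a difference between two words that coincide on the core. Then its outcome depends only on blocks outside the core, so it is constant.

Every other search stops in any core block that it enters in full, by (a) and (b). Suppose that it goes upward. If $J+2$ is a core block, the search stops there at the latest. If $J+2$ is above the core, the search meets no site beyond block $J+1$. If $J+2$ is below the core, the search stops at the latest in the first core block, which is not a site. The same reasoning applies to a downward search, with $J-1$ in place of $J+2$.

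The view thus depends only on the sites among the blocks $J-1,\dots,J+2$. These belong to a single row, so they form a patch. ∎

**Proof of Lemma 4.** Sort the active cells by their coordinates modulo $5$. We obtain at least $w/5^{d+1}$ of them at pairwise distance at least $5$. For each of these, choose a live literal with its patch $Q$ in that cell, and a valid pattern on $Q$ that makes the literal true.

*Avoiding a patch.* The sites of $Q$ have at most four consecutive values of coordinate $0$ and one value of coordinate $1$. Each of these two sets meets at most one of the classes $4,8,12$ modulo $16$. So there is a type $\tau$ such that neither coordinate of any site of $Q$ is congruent to $4\tau$.

Let $G_Q$ be the event that all cells within distance $2$ of the cell of $Q$ have type $\tau$. It has probability at least $3^{-5^{d+1}}$, and these events are independent for the chosen patches.

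Only paths between such cells can meet $Q$. Under $G_Q$ these paths are straight, and each of their sites has all coordinates but at most one congruent to $4\tau$. Hence no path, and no hub, meets $Q$. All members of $\mathcal R$ then show on $Q$ the restriction of $f_0$.

*The pattern on a patch.* Let $Q^+$ be the box of sites within distance $1$ of $Q$ in the maximum norm. The boxes of the chosen patches are disjoint.

The graph on $Q^+\setminus Q$ is connected. Indeed, one of the two end sections of the box in direction $\mathbf e_0$ avoids $Q$, is connected, and meets every row of the box. All rows other than that of $Q$ are intact, and each remaining site of the row of $Q$ is adjacent to another row.

The difference of two valid patterns has zero divergence on $Q$, and its divergence on $Q^+\setminus Q$ sums to zero. By connectivity, it extends to a flow supported in $Q^+$ with zero divergence everywhere. Adding such a flow preserves the distribution of $f_0$ and does not affect the other chosen patches.

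Given the types, the patterns of $f_0$ on the patches for which $G_Q$ holds are therefore independent and uniform among the valid ones. At most $8(d+1)$ edges are incident with a patch, so each pattern is the chosen one with probability at least $\ell^{-8(d+1)}$.

If $G_Q$ holds and the chosen pattern appears for some $Q$, then the clause is true throughout $\mathcal R$. The probability that this happens for no $Q$ is at most $(1-\pi)^{w/5^{d+1}}$. ∎

**Proof of Lemma 5.** Let $z$ be the result variable, and write the exact result as $X+Y$. Here $(X,Y)=(x,\pm y)$ for an addition or subtraction, and $(X,Y)=(2^ax,0)$ for a scaling. Put $q=\operatorname{ulp}(z)/4$.

For an addition or subtraction, let $U=\max\{\operatorname{ulp}(x),\operatorname{ulp}(y)\}$. Then $|X+Y|\le(2^p-1)2U$, so every solution has $\operatorname{ulp}(z)\le2U$. If the case violates this inequality, the constraint is equivalent to a false condition. Otherwise, at most one of $X/q$ and $Y/q$ is not an integer. This is also true for a scaling.

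Let $X'$ and $Y'$ be the truncations of $X/q$ and $Y/q$ toward zero. Then
$$(X+Y-z)/q=W+\theta,\qquad W=X'+Y'-z/q\in\mathbb Z,\qquad|\theta|<1 .$$
The case determines whether $\theta$ is negative, zero or positive. The constraint says that $W+\theta$ lies in an interval with integer ends in $[-2,2]$, which the case also determines. So the constraint is equivalent to $W\in V$, for a set $V\subseteq\{-2,\dots,2\}$ that depends only on the case.

Write $W=\sum_{i=1}^3\varepsilon_iW_i$, where $W_1=|X'|$, $W_2=|Y'|$, $W_3=|z|/q$, and the signs $\varepsilon_i$ are fixed by the case. For $j\ge0$, put
$$T_j=\sum_i\varepsilon_i\lfloor W_i/2^j\rfloor,\qquad b_j=T_j-2T_{j+1}.$$
The number $b_j\in[-3,3]$ depends only on bit $j$ of the $W_i$. Let $c_j\in\{-4,\dots,3\}$ be congruent to $T_j$ modulo $8$. It depends only on bits $j$, $j+1$ and $j+2$. We claim that $W\in V$ if and only if
$$c_0\in V\quad\text{and}\quad c_j=2c_{j+1}+b_j\ \text{ for all }j\ge0. \tag{2}$$

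If $W\in V$, then $|T_0|\le2$. Since $|T_{j+1}|\le(|T_j|+3)/2$, we have $|T_j|\le3$ for all $j$. Thus $c_j=T_j$ and (2) holds. Conversely, $c_j=T_j=0$ for large $j$, so (2) gives $c_j=T_j$ by downward induction, and $W=c_0\in V$.

Each condition in (2) involves at most four consecutive columns of $X$, $Y$ and $z$. For a scaling, the columns of $X$ are those of $x$ shifted by $a$. ∎
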